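# When Does Low-Rank Attention Match Weisfeiler–Leman? A Bounded-Round Dichotomy for Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny, Ben-Hamu and Lipman showed that a graph network with random node features and low-rank global attention (LRGA) can imitate the 2-Folklore Weisfeiler–Leman test (2-FWL). Their construction uses a large rank, whereas the module is cheap only at small rank. For subgraph-closed classes and a fixed number of rounds, we determine when a small network suffices. We ask that one network, possibly with random weights, recognize isomorphic inputs and separate each pair that the test separates, with bounded error.

On every nowhere dense class, rank-one attention, constant depth and width $O(n^\varepsilon)$ achieve this for any fixed number of rounds of $k$-FWL, for every $k$. On every other subgraph-closed class, some fixed number of rounds of 2-FWL forces the depth, width, rank or bit precision of a sum-aggregation network to be $n^{\Omega(1)}$ for infinitely many $n$. On the class of all graphs this happens for a single round.

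## 1 Introduction

Message passing networks are cheap, but they separate no more graphs than color refinement (Xu et al., 2019; Morris et al., 2019). Networks modeled on $k$-FWL separate more, and store $n^k$ feature vectors to do so (Maron et al., 2019).

Puny et al. (2020) proposed a way around this trade-off. They give the nodes random features and add an attention module of rank $\kappa$, at cost $O(n\kappa^2)$. They prove that the model aligns with a 2-FWL update, using polynomial feature maps whose dimension grows rapidly with $n$. Their experiments use small ranks. This leaves a basic question: does the model have the separating power of 2-FWL while it is still cheap?

We answer this for subgraph-closed classes and a fixed number of rounds. The dividing line is *nowhere denseness*, a sparsity condition satisfied by planar, bounded-degree and minor-free graphs.

On a nowhere dense class, attention of rank one matches any fixed number of rounds of $k$-FWL, for every $k$, with a forward pass of cost $n^{1+\varepsilon}$. The main step shows that colors need to be stored only on the cliques of a sparse, canonically defined supergraph.

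On every other subgraph-closed class, sum-aggregation networks of subpolynomial depth, width, rank and precision fail already for 2-FWL. The difficulty is that separation prescribes no output. A network need not count 4-cycles in order to separate graphs with different counts, since any invariant hash would do. We rule out all such hashes by constructing random graphs on which a small network cannot tell two copies of one sample from two independent samples.

Both results concern expressiveness, and we make no claim about training. The constants in the upper bound are large, and the exponent in the lower bound is small.

## 2 Related Work

**Random features.** Random features (Sato et al., 2021) make graph networks universal at a fixed graph size (Puny et al., 2020; Abboud et al., 2021; Gonon et al., 2026). Nerem et al. (2026) give pairs that 2-FWL separates but a fixed palette of random colors and a fixed number of trials do not. Loukas (2020) derives depth–width bounds for prescribed tasks from communication complexity. Our lower bound allows unique identifiers and arbitrary node functions, and prescribes no output.

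**Efficient Weisfeiler–Leman networks.** Aamand et al. (2022) simulate color refinement by very small networks with random weights. We adopt that use of randomness. Sparse higher-order networks (Morris et al., 2020; Zhou et al., 2023) save work by changing the test, whereas we retain all separations made by a fixed number of rounds.

**Logic on sparse graphs.** First-order properties can be decided in almost linear time on nowhere dense classes (Grohe et al., 2017). Fast distributed algorithms exist under the stronger assumption of bounded expansion (Blin et al., 2024). The FWL tests correspond instead to logic with nested counting. There, fragments are tractable (Grohe and Schweikardt, 2018; Dreier et al., 2023; van Bergerem and Schweikardt, 2026), but general evaluation is hard even on trees (Grohe and Schweikardt, 2018). We fingerprint entire counting types without evaluating formulas. Our evaluation of sums of products adapts fraternal augmentations (Nešetřil and Ossona de Mendez, 2012) and degree peeling (Barenboim and Elkin, 2010); see also Toruńczyk (2020).

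**Linear sketches.** Our lower bound borrows two known devices. One is the rectangle property in information complexity (Bar-Yossef et al., 2004). The other is the use of discrete Gaussians after shortening the kernel basis of an integer sketch (Gribelyuk et al., 2025). Lemma 7 is the step that deals with the isomorphism promise.

## 3 Preliminaries and notations

Graphs are simple and have $n$ nodes, which may carry labels from $[n]$. Double braces denote multisets.

**Types.** Let $\mathrm{tp}_0(\bar a)$ record the labels, equalities and adjacencies in a tuple $\bar a$, and put
$$\mathrm{tp}_{i+1}(\bar a)=\{\!\{\mathrm{tp}_i(\bar az):z\in V\}\!\}.$$
For $k\ge2$, $k$-FWL starts from $\mathrm{tp}_0$ on $k$-tuples. A round appends the multiset, over $z$, of the lists of $k$ colors obtained by substituting $z$ in each position. The test *separates* two graphs if their color histograms differ. By induction, $\mathrm{tp}_T(\bar a)$ determines the color after $T$ rounds. Hence $\mathrm{tp}_{k+T}(\emptyset)$ determines the histogram.

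**Sparsity.** A class is *nowhere dense* if for every $\ell$ some complete graph cannot be embedded in any member with its edges drawn as internally disjoint paths of length at most $\ell$. The *$\ell$-subdivision* of a graph replaces each edge by a path of length exactly $\ell$.

Given a linear order on the nodes, $v$ is *weakly $r$-reachable* from $u$ if $v$ is the largest node on some $u$–$v$ path of length at most $r$. Let $\mathrm{wcol}_r(G)$ be the minimum over orders of the maximum number of nodes weakly $r$-reachable from one node.

We use the following facts. For the first two, see Nešetřil and Ossona de Mendez (2012).

- **(F1)** A class is nowhere dense iff, for all $r$ and $\varepsilon>0$, the subgraphs $H$ of its members satisfy $\mathrm{wcol}_r(H)=O(|V(H)|^\varepsilon)$. It has *bounded expansion* iff each $\mathrm{wcol}_r$ is bounded on it.
- **(F2)** A subgraph-closed class that is not nowhere dense contains, for some $\ell\ge1$, the $\ell$-subdivision of every graph.
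- **(F3)** Among sufficiently many distinct injective sequences of a fixed length, there are $t$ such that any element shared by two of them occurs in all, at the same position. This follows from the Erdős–Rado sunflower lemma by pigeonholing the positions of the core.
- **(F4)** (Micciancio and Regev, 2007.) Let $K$ be a rank-$r$ lattice generated by vectors of length at most $\lambda$, and let $\sigma\ge\lambda\sqrt{\ln(2r(1+1/\epsilon))/\pi}$. For every $c$ in its span, $\sum_{x\in c+K}e^{-\pi|x|^2/\sigma^2}=(1\pm\epsilon)\sigma^r/\det K$.

## 4 Networks with low-rank global attention

Each node starts with its label and a random feature. The features are i.i.d. from an arbitrary distribution and are resampled at every forward pass. A layer computes
$$
h_v\leftarrow U\Big(h_v,\ \sum_{u\sim v}\mu(h_v,h_u),\ \sum_{u\in V}a(h_u)\,c(h_u)^{\mathsf T}\Big).\tag{1}
$$
After $L$ layers the output is $\sum_v o(h_v)$. The maps $\mu,o$ take values in $\mathbb Z^d$ and $a,c$ in $\mathbb Z^\kappa$, with entries of absolute value at most $2^b$. Otherwise all maps are arbitrary and may vary between layers. The *size* of the network is $\max(L,d,\kappa,b)$.

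The attention term of Puny et al. is $\eta^{-1}m_1(m_2^{\mathsf T}m_3)$, where the $m_i\in\mathbb R^{n\times\kappa}$ are computed node-wise and $\eta=\frac1n(\mathbf 1^{\mathsf T}m_1)(m_2^{\mathsf T}\mathbf 1)$. In fixed-point arithmetic this is a case of (1) with rank $2\kappa+1$.

**Plain networks.** The upper bound uses a much weaker model. A network is *plain* if:

- its states are $d$ integers of $b$ bits;
- its messages depend only on the sender;
- its maps are ReLU networks of size polynomial in $db$;
- attention only sums one scalar over the nodes, which LRGA does at rank one with $m_1=m_2=\mathbf 1$.

Any polynomial-time map on such states can be implemented exactly by a ReLU network of this size.

**Definition 1 (Matching).** A network with possibly random weights *matches* a test on a set of $n$-node graphs if some rule for comparing two outputs has the following property for each pair $G,G'$ in the set.

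- If $G\cong G'$, it accepts with probability at least $2/3$.
- If the test separates $G$ and $G'$, it rejects with probability at least $2/3$.

The two passes share their weights and use independent features. The distribution of the weights may depend on the set, but not on the pair. The network may separate more than the test does.

## 5 Theoretical Analysis

### 5.1 Main results

**Theorem 1.** *Let $\mathcal C$ be nowhere dense, and fix $k\ge2$, $T\ge1$ and $\varepsilon>0$. For every $n$, a plain network with random weights, depth $O(1)$, width $O(n^\varepsilon)$ and precision $O(\log n)$ matches $T$ rounds of $k$-FWL on the $n$-node graphs of $\mathcal C$. The comparison rule is equality and the error probability is $O(1/n)$. If $\mathcal C$ has bounded expansion, width $O(1)$ and depth $(\log n)^{O(1)}$ also suffice.*

The cost of a forward pass is $n^{1+O(\varepsilon)}$ in the first case and $n(\log n)^{O(1)}$ in the second.

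**Theorem 2.** *Fix $\ell\ge1$ and let $T=\lceil\log_2 2\ell\rceil$. For infinitely many $n$, every network of the form (1) that matches $T$ rounds of 2-FWL on the unlabeled $n$-node $\ell$-subdivisions has size at least $n^{1/135}$.*

The case $\ell=1$ concerns one round of 2-FWL on all graphs. Together with (F2), the theorems give the dichotomy.

**Corollary 1.** *For a subgraph-closed class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *For all $T$ and $\varepsilon>0$, networks of size $O(n^\varepsilon)$ match $T$ rounds of 2-FWL on $\mathcal C$.*
3. *For all $k$, $T$ and $\varepsilon>0$, plain networks of constant depth and size $O(n^\varepsilon)$ match $T$ rounds of $k$-FWL on $\mathcal C$.*

### 5.2 Proof of Theorem 1

We proceed in four parts: (i) add edges so that the short paths between non-adjacent nodes meet a bounded canonical set; (ii) show that colors on cliques determine types; (iii) evaluate sums of products of clique functions by message passing; and (iv) hash the colors. "Bounded" means bounded independently of $n$ and of the graph in $\mathcal C$.

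**Part (i).** The next lemma is proved in Appendix A.

**Lemma 1.** *Given a nowhere dense class and $s\ge1$, there is $t$ with the following property. Let $H^+$ arise from a member $H$ by joining all pairs connected by $t$ internally disjoint paths of length at most $s$. For fixed $r$, $\mathrm{wcol}_r(H^+)$ is bounded by a polynomial in $\mathrm{wcol}_{rs}(H)$. The graphs $H^+$ form a nowhere dense class.*

Let $H$ range over a nowhere dense class and fix $s\ge0$. Put $H_1=H$ and $H_j=H_{j-1}^+$, each time applying Lemma 1 with path length $s+1$. Write $H'=H_{s+1}$.

The *weight* of an edge of $H'$ is the least $j$ such that it lies in $H_j$. Weights add along paths. A path of weight at most $s+1$ is *reduced* if no subpath with at least two edges and weight $j$ has its ends adjacent in $H_j$. Let $\mathrm{Sep}(u,v)$ be the set of nodes on reduced $u$–$v$ paths.

**Lemma 2.** *The number of reduced $u$–$v$ paths is bounded. If $u\ne v$ are non-adjacent in $H'$, every $u$–$v$ path in $H$ of length at most $s+1$ has an interior node in $\mathrm{Sep}(u,v)$.*

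*Proof.* Given too many reduced paths, apply (F3) to those with a common sequence of edge weights. Some two consecutive common nodes are then joined by many internally disjoint subpaths, each with at least two edges and the same weight $j$. These subpaths lie in $H_{j-1}$. Their ends are therefore adjacent in $H_j$, a contradiction.

For the second claim, shortcut offending subpaths until the path is reduced. This adds no nodes and does not increase the weight. An interior node remains because $uv\notin H'$. ∎

**Part (ii).** A *clique tuple* of $H$ is a tuple, possibly empty, whose entries are pairwise equal or adjacent. A *clique coloring* $\chi$ colors the clique tuples and assigns $\bot$ to all other tuples. We require the color of a clique tuple to determine its equalities, and also the colors of the tuples obtained by permuting, deleting or repeating entries.

The *diagram* $\mathrm{dg}_\chi(\bar a)$ lists the colors of all subsequences $\bar a_I$. The *profile* is
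$$\mathrm{pr}^s_\chi(\bar a)=\{\!\{\mathrm{dg}_\chi(\bar a\bar z):\bar z\in V^s\}\!\}.$$
Given $(H,\chi)$ and $s$, define a clique coloring $\chi'$ of $H'$. The color $\chi'(\bar b)$ consists of $\mathrm{pr}^s_\chi(\bar b)$ and the weights of the edges within $\bar b$. It determines $\chi(\bar b)$.

**Proposition 1.** *For every $q$ there is a bounded $s'$ such that, for all tuples with $|\bar a|<q$, $\mathrm{pr}^{s'}_{\chi'}(\bar a)$ determines $\{\!\{\mathrm{pr}^s_\chi(\bar az):z\in V\}\!\}$. The rule is the same for all $n$-node graphs in the class.*

*Proof.* A *clique sum* is an expression
$$
F(\bar a)=\sum_{\bar z}\ \prod_I f_I\big((\bar a\bar z)_I\big),\tag{2}
$$
where each $f_I$ vanishes outside the clique tuples of $H$. In this proof each $f_I$ is a function of $\chi$.

The multiplicity of a diagram in $\mathrm{pr}^s_\chi(\bar a)$ is a sum of products of color indicators. Substituting $\mathbf 1[\chi=\bot]=1-\mathbf 1[\chi\neq\bot]$ turns it into a linear combination of clique sums with $s$ bound variables.

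Let $Z_0$ be the set of entries of $\bar a$, and put $Z_{j+1}=Z_j\cup\bigcup_{u,v\in Z_j}\mathrm{Sep}(u,v)$. For $|\bar a|\le q$ these sets have bounded size.

*Step 1: if $\bar x$ enumerates $Z_s$, then $\mathrm{dg}_{\chi'}(\bar a\bar x)$ determines $\mathrm{pr}^s_\chi(\bar a)$.*

This diagram identifies the reduced paths inside $Z_s$. Hence it identifies each $Z_j$, and $\mathrm{Sep}(u,v)$ for $u,v\in Z_{s-1}$. We show by induction on $j$ that it determines every clique sum with at most $j$ bound variables and arguments in $Z_{s-j}$. The case $j=0$ is immediate.

Link two bound variables if they share a factor. The sum factorizes over the connected components, so consider one component. Let $\bar b$ be the arguments that share a factor with it. If $\bar b$ is a clique tuple of $H'$, then $\chi'(\bar b)$ determines the component's value.

Otherwise $\bar b$ contains distinct nodes $u,v$ that are non-adjacent in $H'$. Each nonzero term gives a $u$–$v$ path in $H$, of length at most $s+1$, whose interior consists of values of bound variables. By Lemma 2 one of these values lies in $\mathrm{Sep}(u,v)$. We may therefore multiply each term by
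$$\sum_{J\ne\emptyset}(-1)^{|J|+1}\prod_{i\in J}\mathbf 1[z_i\in\mathrm{Sep}(u,v)].$$
Now enumerate the values of $z_i$ for $i\in J$. The resulting clique sums have fewer bound variables and arguments in $Z_{s-j+1}$. This completes the induction.

*Step 2: summing over $z$.*

Say that a function has *order $r$* if it equals $\sum_{\bar y\in V^r}\varphi(\mathrm{dg}_{\chi'}(\bar a\bar y))$ for some real function $\varphi$ independent of the graph. Such a function is determined by $\mathrm{pr}^r_{\chi'}(\bar a)$.

The order can be raised by adding a dummy variable and dividing by $n$. Linear combinations preserve order, products add orders, and summing out an argument adds one. By polynomial interpolation, if $f$ has bounded order and takes values in a bounded range of integers, every function of $f$ has bounded order.

The number of reduced $u$–$v$ paths through $x$ is such an $f$, by Lemma 2. So $\mathbf 1[x\in\mathrm{Sep}(u,v)]$ has bounded order. Applying the same principle to
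$$\mathbf 1[x\in Z_j]+\sum_{u,v}\mathbf 1[u,v\in Z_j]\,\mathbf 1[x\in\mathrm{Sep}(u,v)]$$
shows inductively that $\mathbf 1[x\in Z_s]$ has bounded order. So does $\mathbf 1[|Z_s|=m]$.

By Step 1, any real function of $\mathrm{pr}^s_\chi(\bar a)$ can be written as
$$\sum_m\frac{\mathbf 1[|Z_s|=m]}{m!}\sum_{\bar x\in V^m\text{ injective}}\varphi\big(\mathrm{dg}_{\chi'}(\bar a\bar x)\big)\prod_i\mathbf 1[x_i\in Z_s].$$
Its order is thus bounded independently of the function. Apply this to the indicator that $\bar az$ has a given profile, and sum over $z$. ∎

Put $q=k+T$. Start with $G^{(0)}=G$, $s_0=0$ and $\chi_0=\mathrm{tp}_0$ on clique tuples. Iterating the construction gives $(G^{(i)},\chi_i,s_i)$ for $i\le q$. By Proposition 1 and induction, $\mathrm{pr}^{s_i}_{\chi_i}(\bar a)$ determines $\mathrm{tp}_i(\bar a)$ whenever $|\bar a|\le q-i$.

All these objects commute with isomorphisms. It therefore suffices to fingerprint $\mathrm{pr}^{s_q}_{\chi_q}(\emptyset)$.

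**Part (iii).** Draw features $\mathrm{id}(v)$ uniformly from $[n^3]$. They are distinct with probability at least $1-1/n$, which we assume from now on.

Fix a parameter $\Delta\ge2$, and let $\omega_r$ be the maximum of $\mathrm{wcol}_r$ on the $n$-node graphs of $\mathcal C$. We use three terms.

- A number is *small* if it is at most $(\Delta\omega_r)^c$ for constants $c,r$ independent of $n$ and $\Delta$.
- A computation is *cheap* if a plain network performs it with small width, depth $(2+\log_\Delta n)^{O(1)}$ and precision $O(\log n)$.
- A graph $H$ on $V$ is *accessible* if $\mathrm{wcol}_r(H)$ is small for each fixed $r$, and $H$ is the support of a symmetric matrix $M$, with integer entries between $0$ and $n^{O(1)}$, such that $x\mapsto Mx$ is cheap without attention.

By linearity, the entries of $x$ may occupy a small number of words. The input graph is accessible through its adjacency matrix.

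**Lemma 3.** *Let $H$ be accessible. For some linear order, each node $v$ can cheaply learn the list $P(v)$ consisting of itself and its later neighbors, and these lists are small. The following operations are cheap, and none of this uses attention.*

- *Read: each $v$ obtains the values held by the members of $P(v)$.*
- *Add: each $v$ sends an individual integer to each member of $P(v)$, and every node obtains the sum sent to it.*

*Proof.* Take a small $K\ge2\Delta\,\mathrm{wcol}_1(H)$ and start with $R=V$. In each round, every $v\in R$ computes
$$\nu_j=\sum_{u\in R}M_{vu}\,\mathrm{id}(u)^j,\qquad 0\le j\le2K.$$
The weights are nonnegative, so the Hankel matrix $(\nu_{i+j})_{0\le i,j\le K}$ is singular exactly when $v$ has at most $K$ neighbors in $R$. In that case Prony's method recovers their identifiers and weights in polynomial time. The node then leaves $R$, and the round number becomes its *level*.

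The average degree in $H[R]$ is below $2\,\mathrm{wcol}_1(H)$, so fewer than $|R|/\Delta$ nodes remain. There are at most $1+\log_\Delta n$ levels. Order the nodes by level and then by identifier.

Both operations handle one level $i$ at a time. To read $x$, compute $\sum_u M_{vu}\mathrm{id}(u)^jx_u$ for $j<K$, summing over nodes of level at least $i$. Each $v$ of level $i$ then solves a Vandermonde system. Reading the levels gives $P(v)$.

To add, work modulo a sufficiently large prime of size $n^{O(1)}$. Each $v$ of level $i$ interpolates a polynomial $f_v$ of degree below $K$ such that $M_{vu}f_v(\mathrm{id}(u))$ is its message to $u$, possibly zero, for every neighbor $u$ of level at least $i$. Other nodes take $f_v=0$. Multiply the coefficient vectors by $M$. Each node of level at least $i$ evaluates the resulting polynomial at its own identifier. ∎

A *table* is a function on tuples of a fixed length that vanishes outside the clique tuples of $H$ and has integer values of size $n^{O(1)}$. We store each value at the earliest entry of its tuple, so $v$ holds only tuples from $P(v)$. Values on the empty tuple are held by all nodes.

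A node can read the lists and tables of the members of $P(v)$, so it can address their table entries individually. In particular, tables can be moved cheaply between $H$ and an accessible supergraph.

**Lemma 4.** *Let $H$ be accessible, and consider a fixed expression (2) whose factors are stored tables. Its values on the clique tuples of $H$ can be computed and stored cheaply, using attention for $O(1)$ scalars. No attention is needed if there is a free variable and the factors connect all variables.*

*Proof.* We induct on the number of variables. The case of no variables is trivial. Include the clique indicator of the free variables as a factor.

Split each factor according to the order of its arguments, breaking ties by variable index, and treat each product of pieces separately. A product vanishes unless these orders have a common linear extension. Let $x$ be the first variable of such an extension, and let $Y$ be the other variables sharing a factor with $x$. In nonzero terms these variables take values in $P(x)$. Node $x$ knows the product $\varphi(x,\bar y)$ of the factors containing $x$.

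Let $\widehat H\supseteq H$ join any two nodes that occur in a common list. Its weak coloring numbers are small, by Lemma 8 in Appendix A. It is the support of the matrix with off-diagonal entries $|\{w:u,v\in P(w)\}|$, which is applied by a Read followed by an Add. So $\widehat H$ is accessible.

If $x$ is bound, $\sum_x\varphi(x,\bar y)$ is a table of $\widehat H$. Compute it by Add, or by attention if $Y=\emptyset$. Replace the factors containing $x$ by this table, and apply induction in $\widehat H$.

If $x$ is free, all other free variables lie in $Y$. By induction in $\widehat H$, evaluate the sum of the product of the remaining factors, with $Y$ as its free variables. Node $x$ reads the result on $P(x)^Y$, multiplies by $\varphi$, and sums over the variables of $Y$ that were originally bound.

In both cases, a connected expression with a free variable leads to another such expression or to one with no variables. This gives the last claim. ∎

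It follows that if $H$ is accessible, so is the graph $H^+$ of Lemma 1. For $u\ne v$, let $M_{uv}$ be the adjacency indicator plus the number of $t$-tuples of internally disjoint short $u$–$v$ paths. Writing each distinctness condition as $1-\mathbf 1[y=y']$ expresses $\sum_vM_{uv}x_v$ through connected clique sums with free variable $u$, and Lemma 4 applies. Hence every $G^{(i)}$ is accessible, and its edge weights can be stored.

**Part (iv).** We represent $\chi_i$ by tables $h_i$ that are positive on clique tuples. Only boundedly many tuple lengths are needed. The tables $h_0$ encode $\mathrm{tp}_0$ directly.

Given $h_i$, choose a sufficiently large prime $p_i=n^{O(1)}$ and independent uniform $\alpha_I\in\mathbb F_{p_i}$. These are the random weights. Put
$$\Phi_i(\bar b)=\sum_{\bar z\in V^{s_i}}\prod_I\alpha_I^{\,h_i((\bar b\bar z)_I)}\pmod{p_i},$$
where $I$ ranges over all sets of positions. Writing $\alpha^h=1+(\alpha^h-1)$ expands $\Phi_i$ into clique sums. Lemma 4 computes it on the clique tuples of $G^{(i+1)}$, or on the empty tuple when $i=q$. Let $h_{i+1}$ encode $\Phi_i$ together with the edge weights. The network outputs $\Phi_q(\emptyset)$, summed over the nodes.

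For every choice of weights, $h_i$ is a function of $\chi_i$. So isomorphic graphs get equal outputs.

Now fix two graphs, and suppose that $h_i$ distinguishes the colors of equal-length tuples occurring in them. Since $p_i>n^{s_i}$, different profiles give different polynomials in the $\alpha_I$, of degree $O(\max h_i)$. By the Schwartz–Zippel lemma they collide with probability $O(\max h_i/p_i)$. There are $n^{O(1)}$ pairs of tuples, so a large enough $p_i$ makes the total collision probability at most $1/n$. By induction and Part (ii), graphs separated by the test get different outputs with probability $1-O(1/n)$.

Finally, take $\Delta=\lceil n^\delta\rceil+1$ with $\delta$ sufficiently small. The depth is constant, and (F1) gives width $O(n^\varepsilon)$. For bounded expansion, take $\Delta=2$. ∎

### 5.3 Proof of Theorem 2

Again there are four parts: (i) encode lattice points as graphs; (ii) reduce the network to adaptive linear queries; (iii) show that the kernels of two runs, in random relative position, generate the lattice efficiently; and (iv) deduce that the runs are almost independent.

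Let $N\to\infty$, and suppose that the network has size at most $N$. We use the parameters
$$D=\binom N{24},\qquad m=N^5,\qquad\sigma=N^{25},\qquad p=4N^{26},\qquad B=N^{84}.$$
All estimates are uniform in the network, so we may condition on its weights.

**Part (i).** Let $\zeta=e^{i\pi/3}$ and $\mathcal L=\mathbb Z[\zeta]^D\subset\mathbb R^{2D}$, with coordinates indexed by the 24-element sets $I\subset[N]$. Its *basis vectors* are the $e_I$ and $\zeta e_I$.

Let $\delta_i$ multiply the coordinates $I\ni i$ by $\zeta$. Let $\Gamma$ be the finite group of isometries of $\mathcal L$ generated by the $\delta_i$ and the permutations of $[N]$. We use sixth roots of unity because $\zeta-1=\zeta^2$ is a unit, which gives
$$
\prod_{i\in I}(\delta_i-1)\,x=x_Ie_I.\tag{3}
$$

For $x\in\mathcal L$ in the *box* $\max_I|x_I|\le N^{26}$, define a graph $G_x$. It has $6N$ *hubs* $(i,y)\in[N]\times\mathbb Z_6$. For $\bar y\in\mathbb Z_6^I$, a *gadget of type* $(I,\bar y)$ is a new node joined by private paths of length $\ell$ to the 24 hubs $(i,y_i)$. The graph has $pB$ *background* gadgets of each type, and
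$$
n_{I,\bar y}=p/2+2\,\mathrm{Re}\big(x_I\zeta^{\sum_i y_i}\big)\in\{0,\dots,p\}\tag{4}
$$
further *special* gadgets. The distinction is only for the analysis.

Each $G_x$ is an $\ell$-subdivision. Its number of nodes $n=\Theta(N^{134})$ does not depend on $x$. Permuting and shifting the hubs shows that $G_{gx}\cong G_x$ for $g\in\Gamma$.

After $T$ rounds, the 2-FWL color of $(u,v)$ determines the degree of $u$ and the numbers of $u$–$v$ walks of each length up to $2^T$. The histogram therefore counts the pairs at distance $2\ell$ with $\deg u=24$ and exactly 24 shortest paths. These are the ordered pairs of distinct gadgets of equal type. By (4), their number is a constant plus $2\cdot6^{24}|x|^2$. So the test separates $G_x$ and $G_{x'}$ whenever $|x|\ne|x'|$.

Let $\gamma$ be the distribution on $\mathcal L$ proportional to $e^{-\pi|x|^2/\sigma^2}$. A sample lies in the box with probability $1-o(1)$. Two independent samples have different norms with probability $1-o(1)$. Indeed, given all other basis coordinates, at most two values of the last one give equality, and each has probability $O(1/\sigma)$.

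It now suffices to show that the outputs on
$$
(G_x,G_{h^{-1}x})\qquad\text{and}\qquad(G_x,G_{x'})\tag{5}
$$
have total variation distance $o(1)$, for independent $x,x'\sim\gamma$ and uniform $h\in\Gamma$.

**Part (ii).** Independent features prevent the aggregates from being linear in $x$. We first remove this obstacle. In the *frozen* experiment, all special gadgets of one type receive the same random tuple of features. All other features stay independent.

**Lemma 5.** *For each $x$ in the box, freezing changes the output distribution by $o(1)$ in total variation.*

*Proof.* Condition on the hub features. Distribute the gadgets among $p$ players. Player $j$ gets $B$ background gadgets of each type, and one special gadget of each type with $n_{I,\bar y}\ge j$.

The players simulate the network by announcing their contributions to the hub aggregates, the attention matrices and the output. There are at most $8N^3$ such scalar sums, each of $O(N)$ bits. The transcript $\tau$ thus has at most $pm$ bits.

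Let $R_j$ be the features of the special gadgets of player $j$. In the original experiment, $R_j$ is one of $B+1$ i.i.d. blocks, and $\tau$ is symmetric in these blocks. Hence $I(R_j;\tau)\le pm/B$.

Put $\lambda_j=\Pr(\tau\mid R_j)/\Pr(\tau)$. The inputs that produce a given transcript form a product set, so
$$\Pr(\tau\mid R_1,\dots,R_p)=\Pr(\tau)\prod_j\lambda_j$$
whenever $\Pr(\tau)>0$. Freezing changes the joint law of the $R_j$, but not their marginals. Draw $\tau$ from its original law, independently of the frozen $R_j$. By Pinsker's inequality, the distance is at most
$$\mathbb E\Big(1-\prod_j\lambda_j\Big)_+\le\sum_j\mathbb E(1-\lambda_j)_+\le p\sqrt{pm/B}=O(N^{-1/2}).\qquad∎$$

Now fix all features in the frozen experiment. Special gadgets of one type have identical states at every layer. By (4), each of the scalar sums is an integer affine function of $x$. Its coefficients have size $2^{O(N)}$ and are determined by the earlier sums.

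The output is therefore computed by a decision tree of linear queries, which we extend to all of $\mathcal L$. A leaf is a coset of $\ker Q$, where $Q$ lists the at most $8N^3$ queries on its path.

We refine the leaves so that their kernels have short generators. Take a maximal set $S$ of basis vectors whose subset sums have distinct images under $Q$. Counting images gives $|S|=O(N^4)\le m$. By maximality, each other basis vector $e$ satisfies
$$
e-\sum_{f\in S}c_{e,f}\,f\in\ker Q\qquad\text{for some }c_{e,f}\in\{0,\pm1\}.\tag{6}
$$
Let $K$ be generated by the vectors in (6). Call any lattice of this form with $|S|\le m$ *simple*. Then $\mathcal L=K\oplus\mathbb Z^S$, and the image of $x$ in $\mathcal L/K\cong\mathbb Z^S$ has entries of absolute value at most $4D|x|$.

Split the leaf into cosets of $K$, called *cells*. The output depends only on the cell. At most $2^{O(N^4\log N)}$ cells meet the box. So a sample from $\gamma$ lies, with probability $1-o(1)$, in a cell of measure at least $2^{-m}$. Call such cells *typical*.

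**Part (iii).** Fix simple lattices $K_1,K_2$. Put $J=N^7$ and $\rho=10J\sqrt D=O(N^{19})$. A vector *splits for $h$* if it equals $v_1+v_2$ with $v_1\in K_1$, $v_2\in hK_2$ and $|v_1|\le2\rho$.

**Lemma 6.** *There is $v\in\{0,\pm1\}^D$ with at least $D/4$ nonzero entries such that $gv$ splits for $h$ with probability $1-o(1)$, over independent uniform $g,h\in\Gamma$.*

*Proof.* Draw $g_1,\dots,g_{J+1},h'$ independently and uniformly from $\Gamma$. For $y\in\mathcal L/h'K_2$, let $\|y\|_a$ be the least length of a representative of $y$ in $g_aK_1$, or $\infty$ if there is none. This function is symmetric and subadditive. Define
$$\Psi_j=\sum_y\exp\Big(-\frac1\rho\sum_{a\le j}\|y\|_a\Big).$$

Identify the quotient with $\mathbb Z^S$. The sum of the absolute values of the entries of $y$ is at most $4Dm\|y\|_a$. Therefore
$$1\le\Psi_{J+1}\le\dots\le\Psi_1\le(12Dm\rho)^m.$$
So some fixed $j\le J$ has $\mathbb E\ln(\Psi_j/\Psi_{j+1})=O(m\log N/J)=o(1)$. With probability $1-o(1)$ we then have $\Psi_{j+1}\ge0.9\Psi_j$.

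Next choose $v$ as a function of $g_1,\dots,g_j$. The points of $\{0,1\}^D$ have at most $2^{O(mJ\log N)}\le2^{0.1D}$ joint images modulo $g_1K_1,\dots,g_jK_1$. Some fiber thus has at least $2^{0.9D}$ points, which is more than a Hamming ball of radius $D/4$ holds. Let $v$ be the difference of two points of this fiber at Hamming distance at least $D/4$. Then $v\in g_aK_1$ for all $a\le j$, and $|v|\le\sqrt D$.

Suppose $\Psi_{j+1}\ge0.9\Psi_j$. Let $\nu$ be the probability distribution proportional to the terms of $\Psi_j$, and put $A=\{y:\|y\|_{j+1}\le\rho\}$. Since $\mathbb E_\nu e^{-\|y\|_{j+1}/\rho}\ge0.9$, we have $\nu(A)\ge0.84$.

Translation by $v$ changes each value of $\nu$ by a factor of at most $e^{j\sqrt D/\rho}\le e^{0.1}$. So $A$ and $A+v$ both have measure above $1/2$ and must intersect. This gives $\|v\|_{j+1}\le2\rho$.

Thus $gv$ splits for $h$, where $g=g_{j+1}^{-1}$ and $h=gh'$. The elements $g,h$ are independent, uniform, and independent of $v$. Averaging gives a fixed $v$ with the same guarantee. ∎

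**Lemma 7.** *With probability $1-o(1)$ over $h$, the following hold.*

1. *$K_1+hK_2=\mathcal L$.*
2. *$K_1\cap hK_2$ is generated by vectors of length $O(N^{24})$.*
3. *The orthogonal projections $\Pi_1,\Pi_2$ onto $K_1^\perp$ and $(hK_2)^\perp$ satisfy $\|\Pi_1\Pi_2\|=O(N^{-6})$.*

*Proof.* For all but $o(1)$ of the elements $h$, the vector $gv$ of Lemma 6 splits for all but $o(1)$ of the elements $g$. Fix such an $h$, a coordinate $I$, and $u\in\{1,\zeta\}$.

We have $(gv)_I=u$ with probability at least $1/24$. Expanding (3) at $x=gv$ gives a signed sum of $2^{24}$ vectors, each distributed as $gv$. So for some $g$ all of them split and $(gv)_I=u$. Hence every basis vector is a sum of a vector in $K_1$ and a vector in $hK_2$, both of length $O(\rho)$. This proves (1).

Extend these decompositions to additive maps $F_1:\mathcal L\to K_1$ and $F_2:\mathcal L\to hK_2$ with $F_1+F_2=\mathrm{id}$. Both $F_2(K_1)$ and $F_1(hK_2)$ lie in $K_1\cap hK_2$. They generate it, because $x=F_1x+F_2x$. Each generator of $K_1$ or $hK_2$ given by (6) is a signed sum of $O(m)$ basis vectors. Its image therefore has length $O(m\rho)$, which proves (2).

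For (3), view $\Pi_2$ as a matrix of $2\times2$ blocks and average over $h$. The $\delta_i$ cancel the off-diagonal blocks and make the diagonal blocks scalar. The permutations make these scalars equal. Thus $\mathbb E\,\Pi_2$ is a multiple of the identity with trace at most $m$, and
$$\mathbb E\|\Pi_1\Pi_2\|_F^2\le m^2/(2D)=O(N^{-14}).$$
Markov's inequality gives (3). ∎

**Part (iv).** Let $K\subseteq\mathcal L$ be generated by vectors of length $O(N^{24})$, and let $\Pi$ project onto $K^\perp$. Applying (F4) to $K$ and to $\mathcal L$, with $\epsilon=1/N$, gives
$$
\gamma(x+K)=(1\pm o(1))\ \sigma^{-\dim K^\perp}\ \frac{\det\mathcal L}{\det K}\ e^{-\pi|\Pi x|^2/\sigma^2}.\tag{7}
$$
If $K$ is simple, $\det\mathcal L/\det K$ is the volume spanned by the projections of the unit vectors in $S$, and is at most one. So on a typical cell, $\pi|\Pi x|^2/\sigma^2\le m$.

Fix the features of both frozen runs. Let $E_1,E_2$ be typical cells of their respective partitions, with lattices $K_1,K_2$. Let $h$ satisfy Lemma 7. Then $E_1\cap hE_2$ is a nonempty coset $x+K$ of $K=K_1\cap hK_2$. We compare the three factors of (7).

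- **Dimensions.** We have $K^\perp=K_1^\perp\oplus(hK_2)^\perp$, so the dimensions add.
- **Determinants.** The projection of $hK_2$ onto $K^\perp$ has determinant $\det K_2/\det K$. Projecting further onto $K_1^\perp$ gives a lattice of the same rank, with determinant $\det\mathcal L/\det K_1$. Projection does not increase volume, so
$$\frac{\det\mathcal L}{\det K}\ge\frac{\det\mathcal L}{\det K_1}\cdot\frac{\det\mathcal L}{\det K_2}.$$
- **Exponents.** On $K^\perp$, the eigenvalues of $\Pi_1+\Pi_2$ are at least $1-\|\Pi_1\Pi_2\|$. Hence
$$|\Pi x|^2\le|\Pi_1x|^2+|\Pi_2x|^2+O(N^{-6}m\sigma^2),$$
and the error term is $o(\sigma^2)$.

Combining these estimates and averaging over $h$ gives
$$\Pr\big(x\in E_1,\ h^{-1}x\in E_2\big)=\mathbb E_h\,\gamma(E_1\cap hE_2)\ge(1-o(1))\,\gamma(E_1)\gamma(E_2).$$
This holds uniformly over pairs of typical cells, which carry all but $o(1)$ of the product measure. The pairs of cells in the two experiments (5) therefore have total variation distance $o(1)$. By Lemma 5, so do the outputs of the original network.

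Definition 1 requires a gap of $1/3-o(1)$ between the two acceptance probabilities. A matching network thus has size greater than $N$, which exceeds $n^{1/135}$ for large $N$. ∎

## 6 Conclusions

For subgraph-closed classes, random features and low-rank attention have the separating power of bounded-round 2-FWL at size $n^\varepsilon$, for every $\varepsilon>0$, precisely when the class is nowhere dense. When they do, rank one suffices, and the same holds for every $k$-FWL.

Three questions remain outside these results. Our networks refine the test, and need not decide its equivalence relation exactly. The exponent $1/135$ is not optimized. Finally, dense classes that are closed only under induced subgraphs are not classified.

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
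- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distributed Computing, 2010.
- S. van Bergerem, N. Schweikardt. Counting on nowhere dense classes. arXiv:2609.18875, 2026.
- L. Blin et al. What can be computed locally revisited: first-order logic on sparse graphs in distributed computing. arXiv:2411.14825, 2024.
- J. Dreier, D. Mock, P. Rossmanith. Evaluating restricted first-order counting properties on nowhere dense classes and beyond. arXiv:2307.01832, 2023.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. STOC, 2025.
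- M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. JACM, 2017.
- M. Grohe, N. Schweikardt. First-order query evaluation with cardinality conditions. PODS, 2018.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
- C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse. NeurIPS, 2020.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- J. Nešetřil, P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms.* Springer, 2012.
- O. Puny, H. Ben-Hamu, Y. Lipman. Global attention improves graph networks generalization. arXiv:2006.07846, 2020.
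- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
- S. Toruńczyk. Aggregate queries on sparse databases. PODS, 2020.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. arXiv:2309.04941, 2023.

## Appendix A. Augmentations preserve sparsity

**Proof of Lemma 1.** By nowhere denseness, choose $t$ so that no member contains a subdivision of $K_{t,t}$ with paths of length at most $s$.

A *fan* from $v$ to a $t$-element set $X\not\ni v$ consists of paths of length at most $s$ from $v$ to each node of $X$, sharing only $v$. We claim that at most a bounded number $c$ of nodes have a fan to a given $X$. Otherwise apply (F3) to fans with distinct centers and equal path lengths, and cut each path at its first common node. The result is a forbidden subdivision of $K_{t,t}$.

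Order $H$ so as to attain $K=\mathrm{wcol}_{rs}(H)$. Consider a path in $H^+$ of length at most $r$ from $u$ to its largest node $v$. Call an edge of this path *low* if its ends are joined in $H$ by a path of length at most $s$ with no node above $v$. If all edges are low, $v$ is weakly $rs$-reachable from $u$ in $H$.

Otherwise let $ww'$ be the first edge that is not low. Each of its $t$ witnessing paths has an interior maximum above $v$. These maxima are weakly $rs$-reachable from $u$ in $H$, and $w'$ has a fan to them. So $w'$ belongs to a set of at most $cK^t$ nodes determined by $u$.

Restart the argument at $w'$. There are at most $r$ restarts, which gives
$$\mathrm{wcol}_r(H^+)\le(1+cK^t)^rK.$$

Finally, a subgraph of $H^+$ with $j$ nodes is contained in $F^+$ for a subgraph $F\subseteq H$ with $O(j^2)$ nodes, obtained by retaining witnessing paths. The displayed bound applies to $F$ as well. By (F1), the graphs $H^+$ form a nowhere dense class. ∎

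The following is a form of the standard bound for fraternal augmentations.

**Lemma 8.** *Suppose each list $P(v)$ has at most $K$ elements and consists of $v$ and some of its neighbors in $H$. Let $\widehat H$ join all pairs that occur in a common list. Then $\mathrm{wcol}_r(\widehat H)\le K\,\mathrm{wcol}_{2r+1}(H)$.*

*Proof.* Take an order attaining $\mathrm{wcol}_{2r+1}(H)$. Let $\mathrm{top}(u)$ be the largest $w$ with $u\in P(w)$, and order $\widehat H$ by $\mathrm{top}$, breaking ties arbitrarily.

Suppose $v$ is weakly $r$-reachable from $u$ in $\widehat H$. Replace each edge of a witnessing path by a walk through the owner of a list containing both ends, and append $\mathrm{top}(v)$. This gives a walk in $H$ of length at most $2r+1$ whose largest node is $\mathrm{top}(v)$. There are thus at most $\mathrm{wcol}_{2r+1}(H)$ choices for $\mathrm{top}(v)$, and at most $K$ choices for $v\in P(\mathrm{top}(v))$. ∎
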